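# Hidden circuits and the hardness of certifying the $\ell^p$-Lipschitz constants of deep random ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide He-initialized ReLU network $\Phi:\mathbb R^d\to\mathbb R$ of depth $L$ is known to have $\ell^2$-Lipschitz constant of order $\sqrt{d\ln(eL)}$ with high probability. We show that, under a standard worst-case lattice assumption, nothing close to this bound can be verified from the weights. For every $\gamma>0$ and suitable polynomially related dimensions, no polynomial-time algorithm certifies the bound $\exp(L^{1/4-\gamma})$ on such a network. This holds for every $\ell^p$-norm, and even on a ball of radius $1/L$.

The result follows from a universality theorem. Every Boolean circuit can be compiled into a network of polynomial size that evaluates the circuit near a secret input and whose weights are computationally indistinguishable from the He initialization. The hidden computation survives all weight perturbations below an inverse-polynomial threshold, and hence it survives lazy training.

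## 1. Introduction

A common way to guarantee that a neural network $\Phi$ resists adversarial perturbations is to bound its Lipschitz constants
$$\operatorname{Lip}_p(\Phi):=\sup_{x\ne x'}\frac{|\Phi(x)-\Phi(x')|}{\|x-x'\|_p},\qquad p\in[1,\infty].$$
We study networks with $L$ hidden layers of width $N$,
$$\Phi(x)=W^{(L)}\sigma\big(W^{(L-1)}\cdots\sigma(W^{(0)}x)\cdots\big),\qquad \sigma(t):=\max\{t,0\},\tag{1.1}$$
under the Gaussian He initialization. Dirksen, Finke, Geuchen, Stöger and Voigtlaender [11, Theorem 5.3] proved that if $d\ge3$, $d\ln(eL)\ge C$ and $N\ge CdL^6\ln(eL)$, then with probability at least $1-e^{-cd\ln(eL)}$,
$$\operatorname{Lip}_p(\Phi)\asymp d^{\max\{1/2,\,1-1/p\}}\sqrt{\ln(eL)}\qquad\text{for all }p\in[1,\infty].\tag{1.2}$$

Estimate (1.2) describes a distribution. A robustness guarantee for a given network requires a *certifier*, that is, an algorithm that reads the weights and always returns a valid upper bound. Multiplying spectral norms only gives $C^L\sqrt N$ for $p=2$. It is natural to hope for an efficient certifier that comes within a polynomial factor of (1.2), at least on freshly initialized wide networks.

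We show that such a certifier would break lattice cryptography. The reason is that weights which pass every efficient test of Gaussianity can still carry out an arbitrary computation.

### 1.1 Main results on hidden computation

Our main theorem, Theorem 3.1, is an unconditional reduction from the continuous learning with errors (CLWE) problem in dimension $n$. It maps pure noise to an exactly He-initialized network, and it maps CLWE samples to a network that executes a prescribed program. If CLWE is hard, no efficient algorithm can tell the two apart, even when it sees all the weights.

For a Boolean circuit $\mathcal C$ with $k$ inputs and size $|\mathcal C|$, depth $L\asymp n^3|\mathcal C|^4$ and width $N=L^{20}$ suffice. With a secret $\zeta\in\mathbb S^{n-1}$ and explicit scales $\theta,r,M$, the compiled network satisfies
$$\big|M^{-1}\Phi(1,\theta\zeta,ry)-\mathcal C(y)\big|\le 0.01\qquad\text{for all }y\in\{0,1\}^k;$$
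see Corollary 6.1.

### 1.2 Main results on certification

Hiding the iteration of a folding map yields a network that is indistinguishable from the He initialization and satisfies
$$\operatorname{Lip}_p(\Phi)\ge \exp\big(c\,(L/n^3)^{1/4}\big)\qquad\text{for all }p\in[1,\infty].$$
Taking $L$ to be a large power of $n$ rules out efficient certification of the bound $\exp(L^{1/4-\gamma})$, in a regime where the true value is (1.2). The same holds for local Lipschitz constants and for networks trained in the lazy regime; see Corollaries 6.2–6.4.

We do not determine the best efficiently certifiable bound. The exponents $1/4$ and $20$ are not claimed to be optimal.

### 1.3 Related work

1. **Lipschitz constants of random networks.** Estimate (1.2) sharpens earlier bounds in [6, 13]. These works concern the true constant and do not address certification.

2. **Computing and certifying Lipschitz constants.** Certifiers have been built from semidefinite and polynomial optimization [8, 12]. In recent experiments on random networks, the bounds returned by scalable certifiers grow exponentially with depth [7]. The hardness results [9, 16, 21] use worst-case weights and say nothing about Gaussian ones. Deriving hardness of certification from an undetectable planted distribution is an established strategy; see [2, 3].

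3. **Undetectable backdoors.** The closest earlier work is that of Goldwasser, Kim, Vaikuntanathan and Zamir [14]. They tamper undetectably with the initialization of one-hidden-layer models, using CLWE for random Fourier features and sparse PCA for ReLU features, so that a secret key changes the prediction. Bogdanov, Rosen and Vafa [4] plant near-collisions in a compressing Gaussian first layer. Our construction composes hidden operations across layers, which is what permits general circuits and superpolynomial slopes. To our knowledge, neither had been obtained from a lattice assumption for weights that look Gaussian.

4. **Sources of the techniques.** The inverse-polynomial correlation between a CLWE phase and a halfspace or a ReLU underlies the learning lower bounds in [10, 19]. Our amplification step exploits the $\sqrt L$ growth of the Jacobian's spectral norm, found in [17]. Appendix B adapts the sparse perturbation method of Allen-Zhu, Li and Song [1]. The folding argument follows Telgarsky [18].

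### 1.4 Structure of the paper

Section 2 fixes the model and the hardness assumption. Section 3 states the simulation theorem and gives the construction. Section 4 analyzes one layer at a fixed input, and Section 5 makes this analysis uniform. Section 6 derives the consequences. The longer proofs are sketched in the main text and given in full in Appendices A–C.

### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the standard basis vectors. The constants $C,c>0$ and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. For vectors, $O(\cdot)$ refers to the Euclidean norm. We identify vectors that differ only by trailing zeros. A *standard Gaussian* matrix or vector has independent $\mathcal N(0,1)$ entries.

## 2. Setting and preliminary results

### 2.1 Setting

In (1.1) we have $W^{(0)}\in\mathbb R^{N\times d}$, $W^{(1)},\dots,W^{(L-1)}\in\mathbb R^{N\times N}$ and $W^{(L)}\in\mathbb R^{1\times N}$.

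**Definition 2.1.** The network $\Phi$ is *He-initialized* if the matrices $\sqrt{N/2}\,W^{(\ell)}$, $\ell<L$, and $W^{(L)}$ are independent and standard Gaussian. A network $\widetilde\Phi$ of the same shape is *close* to $\Phi$ if
$$\|\widetilde W^{(\ell)}-W^{(\ell)}\|\le L^{-10}\quad(\ell<L),\qquad \|\widetilde W^{(L)}-W^{(L)}\|\le L^{-10}\sqrt N .$$

### 2.2 Continuous learning with errors

Put $\omega:=\sqrt{8\pi n}$. A *CLWE sample with secret* $\zeta\in\mathbb S^{n-1}$ is a pair $(Y,\phi)$ with
$$Y\sim\mathcal N(0,I_n),\qquad \phi=\omega\langle Y,\zeta\rangle+Z\pmod{2\pi},$$
where $Z\sim\mathcal N(0,1)$ is independent of $Y$. In a *null sample*, $\phi$ is instead uniform on $[0,2\pi)$ and independent of $Y$.

**Assumption 2.2.** No polynomial-time algorithm has non-negligible advantage in distinguishing independent null samples from independent CLWE samples with a common, uniformly random secret.

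After rescaling, this is the problem of Bruna, Regev, Song and Tang [5] with frequency $2\sqrt n$ and noise parameter $(2\pi)^{-1/2}$. They prove that an efficient algorithm for it gives efficient quantum algorithms for the worst-case lattice problems GapSVP and SIVP within a factor $\widetilde O(n)$. Classical reductions from LWE to CLWE appear in [15]. As usual in this literature, we describe algorithms in exact real arithmetic.

### 2.3 Straight-line programs

**Definition 2.3.** A *program* with $k\ge1$ inputs and $K\ge1$ gates is a list $f_1,\dots,f_K$. Each $f_j$ is a real polynomial of degree at most two in $k+j-1$ variables, and the absolute values of its coefficients sum to at most $8$.

Put $S:=k+K$. A *$\delta$-run* on the input $y\in[-1,1]^k$ is a vector $(y_1,\dots,y_S)$ extending $y$ such that, for each $j$,
$$\max_{i<k+j}|y_i|\le2\quad\Longrightarrow\quad |y_{k+j}-f_j(y_1,\dots,y_{k+j-1})|\le\delta .$$

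## 3. The simulation theorem

**Theorem 3.1.** *For a sufficiently large absolute constant $C$, consider a program with $k$ inputs and $K$ gates, a tolerance $\delta\in(0,1)$, and integers satisfying*
$$L\ge Cn^3K^3S\delta^{-3},\qquad n\ge\ln L,\qquad N\ge L^{20},\qquad n+k+1\le d\le N .\tag{3.1}$$
*There are explicit numbers $\theta,r>0$ and $M\ge1$, with $\theta+r\sqrt k\le1/L$, and a randomized algorithm that turns $NL$ samples into a network $\Phi$ in time polynomial in $N$, with the following properties.*

1. *On independent null samples, $\Phi$ is exactly He-initialized.*

2. *On independent CLWE samples with any fixed secret $\zeta$, the following holds with probability at least $1-e^{-L}$. For every $\widetilde\Phi$ close to $\Phi$, there are $\delta$-runs $(y_1,\dots,y_S)$, depending continuously on the input $y\in[-1,1]^k$, such that*
$$\widetilde\Phi(x(y))=M\,y_S,\qquad\text{where}\quad x(y):=(1,\theta\zeta,ry,0,\dots,0)\in\mathbb R^d .$$

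The idea is to use a subspace of each hidden layer as a tape. Every layer approximately preserves the existing cells and appends a new one. Near a secret trajectory, the CLWE phases let the new cell receive a tiny multiple of a prescribed function of the tape.

This signal is too weak to be used directly by the next gate. We therefore make a rank-one replacement in the weight matrix, which preserves its Gaussian law and adds the previous cell to the new one. Repeating a deposit $\kappa$ for $T$ layers then writes $\kappa,2\kappa,\dots,T\kappa$, a vector of norm about $\kappa T^{3/2}$. Keeping the trajectory coherent for all $L=KT$ layers costs only a factor linear in $T$. For large $T$ the gain exceeds the cost, and gates can be composed.

### 3.1 Parameters

Let $\eta:=c_0\delta$, where the small absolute constant $c_0$ is fixed in Appendix C. The constant in (3.1) is chosen after $c_0$, and no implicit constant below depends on either of them. Set
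$$\alpha:=\sqrt{\eta/S},\qquad\theta:=\frac{\eta}{L\omega^2},\qquad\Gamma:=\frac\omega\theta,\qquad r:=\frac\alpha\Gamma,\qquad\varepsilon:=L^{-6}.$$
Put $T:=L/K$ and $\ell_j:=\lfloor jT\rfloor$. *Block* $j$ consists of the $T_j:=\ell_j-\ell_{j-1}$ layers $\ell_{j-1}+1,\dots,\ell_j$. Let $\chi_\ell:=0$ if $\ell$ is the first layer of a block, and $\chi_\ell:=1$ otherwise. Define
$$\kappa_j:=r\Big(\sum_{s=1}^{T_j}s^2\Big)^{-1/2}\asymp rT^{-3/2},\qquad M:=\sqrt N\,T_K\kappa_K .$$
The definitions and (3.1) give
$$\begin{gathered}L\theta\le\eta,\qquad L\theta^3\Gamma^2=\eta,\qquad \theta^2\le\Gamma^{-1}\le\theta,\qquad 100L\le\Gamma\le L^2,\\ \Gamma\alpha^2\ge\eta^{-1},\qquad\kappa_j\le r^2/300,\qquad\varepsilon\lesssim\min\{\theta^3,\theta r,\eta\kappa_j\}.\end{gathered}\tag{3.2}$$
For the last two bounds, use $\kappa_j/r^2\asymp(n^3K^3S/(\eta^3L))^{1/2}$, $r\ge\Gamma^{-3/2}\ge L^{-3}$ and $\eta\ge1/L$. We also have $M\ge1$ and $\theta+r\sqrt k\le2\theta\le1/L$.

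The tape is $\mathbb R^{k+L}$, and layer $\ell$ writes cell $k+\ell$. The $i$-th program variable is stored along the unit vector $\rho_i$, where
$$\rho_i:=e_i\quad(i\le k),\qquad\rho_{k+j}:=\frac{\kappa_j}{r}\sum_{s=1}^{T_j}s\,e_{k+\ell_{j-1}+s}.$$
For $t\in\mathbb R^{k+L}$ let
$$Q_j(t):=f_j\big(\alpha^{-1}\sinh\langle\rho_1,t\rangle,\dots,\alpha^{-1}\sinh\langle\rho_{k+j-1},t\rangle\big).$$
Expanding the hyperbolic sines gives a sum with $O(S^2)$ terms,
$$\alpha^2Q_j(t)=\sum_vp_{j,v}\,e^{\langle v,t\rangle},\qquad\sum_v|p_{j,v}|\le8.$$
Each $v$ has norm at most $2$ and is supported on the first $k+\ell_{j-1}$ cells. Finally, put
$$q_{j,v}:=-\pi\sqrt{e/2}\;\frac{\kappa_j}{r^2}\,e^{\|v\|^2/2}p_{j,v}.\tag{3.3}$$
By (3.2), $\sum_v|q_{j,v}|\le1$.

### 3.2 The construction

The algorithm maintains a matrix $V_\ell=[m_\ell,U_\ell,E_\ell]$ with orthonormal columns, whose three parts have $1$, $n$ and $k+\ell$ columns. It starts from $V_0:=[e_1,\dots,e_{1+n+k}]$ in $\mathbb R^d$. Layer $\ell$, lying in block $j$, is generated as follows. We write $[m,U,E]=V_{\ell-1}$ and $P:=I-mm^T$.

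1. Take $N$ unused samples $(Y_i,\phi_i)$, and let $Y$ have rows $Y_i$. With a fresh standard Gaussian matrix $G'$, set
$$G_\ell:=YU^T+G'(I-UU^T),\qquad a:=G_\ell m,\qquad D_\ell:=\operatorname{diag}(\mathbb 1_{a_i>0}).$$

2. Draw $g_\ell\in\mathbb R^N$ as follows. The absolute values of its entries are those of fresh standard Gaussians. Its signs are drawn independently, the $i$-th with mean
$$\sum_vq_{j,v}\cos\big(\phi_i+\Gamma a_i+(G_\ell Ev)_i\big).$$

3. With $\beta:=D_\ell g_\ell/\|D_\ell g_\ell\|$ and $g_0:=0$, set
$$H_\ell:=G_\ell+\chi_\ell\,\beta\,(g_{\ell-1}-G_\ell^T\beta)^TP,\qquad W^{(\ell-1)}:=\sqrt{2/N}\,H_\ell .$$

4. Obtain $V_\ell$ by Gram–Schmidt orthonormalization, from left to right, of
$$\widetilde V_\ell:=\big[\sqrt{2/N}\,D_\ell G_\ell V_{\ell-1},\ N^{-1/2}g_\ell\big].$$

The output layer is $W^{(L)}:=g_L^T$. If $D_\ell g_\ell=0$, take $\beta=e_1$. If Gram–Schmidt meets a dependent column, replace it by the first standard basis vector outside the current span.

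The algorithm never uses $\zeta$. In the analysis we use the secret trajectory
$$h_\ell^\star:=m_\ell+\theta U_\ell\zeta .$$

*Proof of Theorem 3.1(1).* Given the earlier layers, $G_\ell$ is standard Gaussian. The phases are independent and uniform, so the signs in Step 2 are fair and independent of $G_\ell$ and of the earlier layers. Hence all the $G_\ell$ and $g_\ell$ are independent and standard Gaussian.

We show by induction that the same is true of the list
$$\mathcal L_\ell:=\big(H_1,\dots,H_\ell,\ g_\ell,\ (G_i,g_i)_{i>\ell}\big).$$
The case $\ell=1$ and the steps with $\chi_\ell=0$ are immediate, so let $\chi_\ell=1$. Since $H_im_{i-1}=G_im_{i-1}$, and this vector determines $m_i$, the vector $m=m_{\ell-1}$ is a function of $H_1,\dots,H_{\ell-1}$.

Condition on all members of $\mathcal L_{\ell-1}$ except $g_{\ell-1}$ and $G_\ell$, and also on $G_\ell m$. This fixes $m$ and $\beta$, while $G_\ell P$ and $g_{\ell-1}$ keep their independent Gaussian laws. By rotation invariance,
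$$H_\ell P=(I-\beta\beta^T)G_\ell P+\beta g_{\ell-1}^TP$$
has the same conditional law as $G_\ell P$. Since $H_\ell m=G_\ell m$, the induction step follows. The case $\ell=L$ is the claim. ∎

## 4. Pointwise estimates for a single layer

In Sections 4 and 5 and in the appendices, the samples are CLWE samples with secret $\zeta$. Call layer $\ell$ *regular* if
$$\|\widetilde V_\ell-V_\ell\|\le\varepsilon,\qquad\big|N^{-1}\|D_\ell g_\ell\|^2-\tfrac12\big|\le\varepsilon,\qquad\|G_\ell\|\le3\sqrt N .$$
For a regular layer, Step 3 can be written as $H_\ell h=G_\ell h+\sqrt2\,\hat z_\ell(h)D_\ell g_\ell$, where
$$\hat z_\ell(h):=\chi_\ell\left(\frac{\langle g_{\ell-1},Ph\rangle}{\sqrt2\,\|D_\ell g_\ell\|}-\frac{\langle D_\ell g_\ell,G_\ell Ph\rangle}{\sqrt2\,\|D_\ell g_\ell\|^2}\right).\tag{4.1}$$
If layers $1,\dots,\ell$ are regular, then $\hat z_\ell$ and $W^{(\ell-1)}$ have norm $O(1)$.

**Proposition 4.1.** *Let $\ell$ lie in block $j$. Condition on the earlier layers, assume that they are regular, and fix $h$ with $\|h-h^\star_{\ell-1}\|\le1/\Gamma$. Put $h':=\sigma(W^{(\ell-1)}h)$ and $\tau:=E_{\ell-1}^Th$, and write $E_\ell^Th'=(\tau',z')$ with $z'\in\mathbb R$. Let $z$ be $\chi_\ell$ times the last entry of $\tau$.*

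*With probability at least $1-\exp(-cNL^{-16})$, layer $\ell$ is regular, $\hat z_\ell(h)=z+O(\varepsilon)$, and*
$$\|h'-h_\ell^\star\|^2\le\|h-h_{\ell-1}^\star\|^2+2z^2+O(\theta^3),\tag{4.2}$$
$$\tau'=\lambda\tau+O(\theta|z|+\varepsilon),\tag{4.3}$$
$$z'=z+\mu\,\kappa_jQ_j(\Gamma\tau)+O(\theta|z|+\eta\kappa_j),\tag{4.4}$$
*for some $\lambda\in[1-C\theta,1]$ and some $\mu=1+O(\Gamma^2\|h-h^\star_{\ell-1}\|^2+\eta)$.*

*Proof sketch.* Up to negligible errors, each quantity is an average over $N$ independent neurons. Only a fraction $O(\theta)$ of them have different activation states at $h$ and at $m$. This gives (4.2), (4.3) and the term $z$ in (4.4).

The signs of $g_\ell$ oscillate at frequency $\Gamma$ in the preactivation of $h^\star_{\ell-1}$. Because of its kink, the ReLU responds to this oscillation with amplitude of order $\Gamma^{-2}$. As a function of the tape, each cosine produces a Gaussian bump, and the coefficients (3.3) combine these bumps into $Q_j$. Appendix A contains the full proof. ∎

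## 5. Uniform estimates and proof of the simulation theorem

The perturbed weights in Theorem 3.1 may depend on the whole network, so Proposition 4.1 cannot be applied directly to their activations.

Call $\hat h_0,\dots,\hat h_\ell$ a *confined pseudo-orbit* if $\hat h_0=x(y)$ for some $y\in[-1,1]^k$ and, for $1\le i\le\ell$,
$$\|\hat h_i-\sigma(W^{(i-1)}\hat h_{i-1})\|\le2L^{-10},\qquad\|\hat h_{i-1}-h_{i-1}^\star\|\le\frac1{2\Gamma}.$$

**Proposition 5.1.** *With probability at least $1-e^{-L}$, all layers are regular and, for every $1\le\ell\le L$ and every confined pseudo-orbit $\hat h_0,\dots,\hat h_\ell$, the estimates (4.2)–(4.4) hold with $(h,h')=(\hat h_{\ell-1},\hat h_\ell)$.*

*Proof sketch.* The rank-one replacement acts on an orbit only through the $L$ scalars (4.1). Once these are frozen, the remaining dynamics amplifies small errors by at most a polynomial factor. Discretizing the scalars and the input therefore gives $\exp(O(L\ln L))$ reference orbits that approximate all confined pseudo-orbits. We apply Proposition 4.1 along each of them. See Appendix B. ∎

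*Proof sketch of Theorem 3.1(2).* By (4.4), the $s$-th cell of block $j$ receives approximately $s\kappa_jf_j(y_1,\dots,y_{k+j-1})$. The component of the tape along $\rho_{k+j}$ is then approximately $r$ times the value of the gate, which is the scale at which the inputs are stored. By (4.3), stored values drift by only $O(\eta r)$. By (4.2), the orbit stays within $O(\sqrt\eta/\Gamma)$ of the secret trajectory. Appendix C carries out this induction. ∎

## 6. Hidden circuits and hardness of certification

In this section, $d,L,N$ are polynomially bounded, efficiently computable functions of $n\to\infty$ with $N\ge L^{20}$, and circuits are efficiently generated. In particular, $n\ge\ln L$ for large $n$. We run the algorithm of Theorem 3.1 on CLWE samples with a uniformly random secret. Under Assumption 2.2, part (1) of the theorem shows that the resulting network is computationally indistinguishable from a He-initialized one.

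### 6.1 Boolean circuits

**Corollary 6.1.** *Let $\mathcal C:\{0,1\}^k\to\{0,1\}$ be a NAND circuit with $|\mathcal C|$ inputs and gates in total. Suppose that $L\ge Cn^3|\mathcal C|^4$ and $n+k+1\le d\le N$. Under Assumption 2.2, one can efficiently sample $(\Phi,\zeta)$ such that $\Phi$ is indistinguishable from the He initialization and, with probability at least $1-e^{-L}$, every $\widetilde\Phi$ close to $\Phi$ satisfies*
$$|M^{-1}\widetilde\Phi(x(y))-\mathcal C(y)|\le0.01\qquad\text{for all }y\in\{0,1\}^k .$$

*Proof.* Take $\delta=10^{-3}$. Replace a NAND gate with inputs $b,b'$ by the three program gates
$$u=1-bb',\qquad v=u^2,\qquad w=2v-v^2.$$
Suppose that in a $\delta$-run, $b$ and $b'$ are within $4\delta$ of their correct bits. Then $u$ is within $10\delta$ of the correct output bit.

- If this bit is $0$, then $|v|\le1.1\delta$ and $|w|\le4\delta$.
- If it is $1$, then $|v-1|\le22\delta$ and $|w-1|\le484\delta^2+\delta\le4\delta$.

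By induction, all values stay in $[-2,2]$ and the output is within $4\delta$ of $\mathcal C(y)$. Now apply Theorem 3.1. ∎

### 6.2 Lipschitz constants

**Corollary 6.2.** *Suppose that $L\ge Cn^3$ and $n+2\le d\le N$, and put $K:=\lfloor c(L/n^3)^{1/4}\rfloor$. Under Assumption 2.2, one can efficiently sample a network $\Phi$, indistinguishable from the He initialization, for which the following holds with probability at least $1-e^{-L}$. On the Euclidean ball of radius $1/L$ around $e_1$, every $\widetilde\Phi$ close to $\Phi$ takes both signs and has $\ell^p$-Lipschitz constant at least $2^K$ for all $p\in[1,\infty]$.*

*Proof.* Apply Theorem 3.1 with $k=1$, $\delta=1/2$ and $f_j=2-4y_j^2$. We claim that for $0\le j\le K$ there are $2^j$ disjoint closed subintervals of $[-1,1]$, on each of which $y_1,\dots,y_{j+1}$ take values in $[-1,1]$ and $y_{j+1}$ attains all these values.

This is clear for $j=0$. An interval from stage $j-1$ contains three points, in monotone order, at which $y_j$ equals $-1,0,1$. At these points $y_{j+1}$ is at most $-3/2$, at least $3/2$, and at most $-3/2$, respectively. By continuity, the interval has two disjoint closed subintervals whose image under $y_{j+1}$ is exactly $[-1,1]$. This proves the claim.

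One of the final intervals has length at most $2^{1-K}$, and on it $\widetilde\Phi(x(y))$ takes both values $\pm M$. The corresponding inputs differ in a single coordinate, by at most $2^{1-K}r$. The difference quotient is thus at least $2^KM/r\ge2^K$ in every $\ell^p$-norm. ∎

**Corollary 6.3.** *In the setting of Corollary 6.2, fix $p\in[1,\infty]$. Consider a polynomial-time algorithm that, for every network, returns an upper bound on its $\ell^p$-Lipschitz constant over the above ball. Under Assumption 2.2, the probability that it returns a value below $2^K$ on a He-initialized network is negligible in $n$.*

*Proof.* On the network of Corollary 6.2, this probability is at most $e^{-L}$. By indistinguishability, the two probabilities differ by a negligible amount. ∎

In particular, Corollary 6.3 applies to certifiers of the global constant. For $L=n^b$ with $b$ large, we have $2^K\ge\exp(L^{1/4-\gamma})$. If also $d\le L^{13}$, the true constant is given by (1.2).

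For the global constant, one may add independent biases from any efficiently samplable distribution. As observed in [11, proof of Theorem 6.6], the zero-bias network is the limit of $\Phi(Rx)/R$ as $R\to\infty$, so adding biases cannot decrease $\operatorname{Lip}_p$.

### 6.3 Trained networks

**Corollary 6.4.** *Consider a polynomial-time training procedure, including the generation of its data, whose output is close to its He-initialized starting point with probability $1-o(1)$. Under Assumption 2.2, starting it from the network of Corollary 6.1 or 6.2 gives a trained network that is indistinguishable from an honestly trained one. With probability $1-o(1)$, this network still has the respective property. Corollary 6.3 holds for honestly trained networks, with "negligible" replaced by "$o(1)$".*

*Proof.* Efficient post-processing preserves indistinguishability. Closeness can be tested efficiently, so the procedure also stays close to the planted starting point with probability $1-o(1)$. The conclusions of Corollaries 6.1 and 6.2 hold for all close networks simultaneously. The last claim follows as in Corollary 6.3. ∎

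The hypothesis describes the lazy regime. There, gradient descent moves the hidden weights by $\widetilde O(N^{-1/2})$ times a polynomial in the depth and the data parameters [1].

## References

[1] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.

[2] A. S. Bandeira, D. Kunisky, A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS 2020.

[3] A. S. Bandeira, D. Kunisky, A. S. Wein. Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243.

[4] A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. Preprint.

[5] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.

[6] S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR 2021.

[7] H. Chen, Z. Ren. FLIP: Fast and accurate global Lipschitz estimation for large feedforward networks. arXiv:2612.04353.

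[8] T. Chen, J.-B. Lasserre, V. Magron, E. Pauwels. Semialgebraic optimization for Lipschitz constants of ReLU networks. NeurIPS 2020.

[9] P. Dewasurendra, S. Jayawardhana. Convex networks remain hard to certify: dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150.

[10] I. Diakonikolas, D. M. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML 2023.

[11] S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.

[12] M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. NeurIPS 2019.

[13] P. Geuchen et al. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356.

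[14] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS 2022.

[15] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS 2022.

[16] M. Jordan, A. G. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. NeurIPS 2020.

[17] J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice. NeurIPS 2017.

[18] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.

[19] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] A. Virmaux, K. Scaman. Lipschitz regularity of deep neural networks: analysis and efficient estimation. NeurIPS 2018.

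## Appendix A. Proof of Proposition 4.1

We use two standard facts [20, Sections 2.8 and 7.3].

- *Bernstein's inequality.* An average of $N$ i.i.d. variables with sub-exponential norm $O(1)$ deviates from its mean by more than $u\in(0,1)$ with probability at most $2e^{-cNu^2}$.
- *The Gaussian norm bound.* A standard Gaussian $n_1\times n_2$ matrix has norm above $\sqrt{n_1}+\sqrt{n_2}+u$ with probability at most $2e^{-cu^2}$.

Let $X(v)$ denote the inner product of $v$ with a standard Gaussian vector.

**Lemma A.1.** *Let $h\neq0$, let $\Pi$ be the orthogonal projection onto $h^\perp$, and suppose that $\nu:=\langle\xi,h\rangle/\|h\|\ge1$. Then*
$$\mathbb E[\cos(X(\xi))\,\sigma(X(h))]=-\|h\|\,e^{-\|\Pi\xi\|^2/2}\,\frac{1+O(1/\nu)}{\sqrt{2\pi}\,\nu^2}.$$

*Proof.* Put $F(t):=te^{-t^2/2}/\sqrt{2\pi}$. Integrating out $X(\Pi\xi)$, which is independent of $X(h)$, leaves
$$\|h\|e^{-\|\Pi\xi\|^2/2}\int_0^\infty\cos(\nu t)F(t)\,dt.$$
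After three integrations by parts, the integral equals $-F'(0)\nu^{-2}+\nu^{-3}\int_0^\infty\sin(\nu t)F'''(t)\,dt$. ∎

*Proof of Proposition 4.1.* Write $[m,U,E]=V_{\ell-1}$ and $h^\star=h^\star_{\ell-1}$.

**Step 1 (The law of one neuron).** The rows of $[G_\ell,g_\ell]$ are i.i.d. Represent one of them by $(X,B)$, and put $a:=X(m)$ and $D:=\mathbb 1_{a>0}$. Here $X$ is standard Gaussian, and $|B|$ is half-normal and independent of $X$. Since $\Gamma\theta=\omega$, averaging over the phase noise gives
$$\mathbb E[B\mid X]=\sqrt{\frac2{\pi e}}\sum_vq_{j,v}\cos\big(X(\Gamma h^\star+Ev)\big).\tag{A.1}$$
The variable $Z:=X(U\zeta)$ is independent of $a$ and of every $X(Ev)$, and it enters each cosine as $\omega Z$. We have $|\mathbb Ee^{\mathrm i\omega Z}|=e^{-4\pi n}$ and $|\mathbb EZe^{\mathrm i\omega Z}|=\omega e^{-4\pi n}$. Integrating over $Z$ first and using $n\ge\ln L$, we get for every vector $u$
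$$|\mathbb E[BDX(u)]|\lesssim\omega e^{-4\pi n}\|u\|\lesssim L^{-12}\|u\|.\tag{A.2}$$
The symmetry $X\mapsto-X$ and the independence of $|B|$ and $X$ also give
$$2\,\mathbb E[DX(u)X(u')]=\langle u,u'\rangle,\qquad 2\,\mathbb E[DB^2]=\mathbb EB^2=1.\tag{A.3}$$

The rest of the proof uses $O(L^2)$ empirical averages over the rows. Each is an average of products of two variables with sub-Gaussian norm $O(1)$. We work on the event that all these averages are within $L^{-8}$ of their means and that $\|G_\ell\|\le3\sqrt N$. By the two facts above, this event has the required probability.

**Step 2 (Regularity).** The bound on $\|D_\ell g_\ell\|$ follows from (A.3). The matrix $\widetilde V_\ell$ has at most $2L$ columns. By (A.2) and (A.3), its Gram matrix $\Sigma$ differs entrywise from the identity by at most $\varepsilon_0:=2L^{-8}$.

Write $\widetilde V_\ell=V_\ell\mathsf R$ with $\mathsf R$ upper triangular. Induction in the Cholesky recursion
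$$\mathsf R_{ii}\mathsf R_{ii'}=\Sigma_{ii'}-\sum_{b<i}\mathsf R_{bi}\mathsf R_{bi'}\qquad(i\le i')$$
shows that $\mathsf R$ differs entrywise from the identity by at most $2\varepsilon_0$. Hence $\|\widetilde V_\ell-V_\ell\|\le4L\varepsilon_0\le\varepsilon$.

**Step 3 (Reduction to expectations).** If $\chi_\ell=1$, regularity of layer $\ell-1$ gives $N^{-1/2}\langle g_{\ell-1},Ph\rangle=z+O(\varepsilon)$. By (A.2), $N^{-1}\langle D_\ell g_\ell,G_\ell Ph\rangle=O(\varepsilon)$. Thus (4.1) gives $\hat z_\ell(h)=z+O(\varepsilon)$, which also holds trivially if $\chi_\ell=0$. Consequently
$$h'=\sqrt{2/N}\,\big(\sigma(A_i)\big)_{i\le N}+O(\varepsilon),$$
where $A_i$ is the value in row $i$ of
$$A:=X(h)+\sqrt2\,DBz.$$
Replacing $V_\ell$ by $\widetilde V_\ell$ and averages by means, we find that, up to errors $O(\varepsilon)$,
$$\begin{gathered}\|h'-h^\star_\ell\|^2=2\,\mathbb E\big(\sigma(A)-DX(h^\star)\big)^2,\\ \langle u,\tau'\rangle=2\,\mathbb E[DX(Eu)\sigma(A)],\qquad z'=\sqrt2\,\mathbb E[B\sigma(A)].\end{gathered}\tag{A.4}$$
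The second identity holds for all unit vectors $u$ at once, because the sampling error in each of the at most $2L$ coordinates is $O(L^{-8})$.

**Step 4 (Neurons near the threshold).** We have $\langle m,h\rangle\in[1/2,2]$, $\|Ph\|\le2\theta$ and $|z|\le1/\Gamma\le\theta$. Define
$$R:=|X(Ph)|+\theta|X(U\zeta)|+\sqrt2|Bz|,\qquad\mathcal E:=\{|a|\le2R\}.$$
Then $R$ is independent of $a$ and $\mathbb ER^3\lesssim\theta^3$. For every $\Xi\ge0$ such that $(\Xi,R)$ is independent of $a$, the bounded density of $a$ gives
$$\mathbb E[\Xi\,\mathbb 1_{\mathcal E}]\le2\,\mathbb E[\Xi R].\tag{A.5}$$
Outside $\mathcal E$, both $X(h)$ and $A$ have the sign of $a$. On $\mathcal E$, both $|A|$ and $|X(h^\star)|$ are at most $5R$. In particular,
$$\big|\sigma(A)-\sigma(X(h))-\sqrt2DBz\big|\le\sqrt2\,|Bz|\,\mathbb 1_{\mathcal E}.\tag{A.6}$$

**Step 5 (Proof of (4.2) and (4.3)).** Outside $\mathcal E$ we have $\sigma(A)-DX(h^\star)=D\big(X(h-h^\star)+\sqrt2Bz\big)$. By (A.2), (A.3) and (A.5), the first expression in (A.4) is therefore at most
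$$\|h-h^\star\|^2+2z^2+O(L^{-12})+O(\mathbb ER^3).$$
Since $\varepsilon\lesssim\theta^3$, this proves (4.2).

Since $Eu\perp m$, Gaussian integration by parts in the direction $Eu$ gives
$$2\,\mathbb E[DX(Eu)\sigma(X(h))]=\lambda\langle u,\tau\rangle,\qquad\lambda:=2\,\mathbb P(a>0,\ X(h)>0).$$
Here $1-2\mathbb P(\mathcal E)\le\lambda\le1$ and $\mathbb P(\mathcal E)\lesssim\theta$. By (A.2), (A.5) and (A.6), replacing $\sigma(X(h))$ by $\sigma(A)$ changes the left side by $O(\theta|z|)$. This proves (4.3).

**Step 6 (Proof of (4.4)).** By (A.3), (A.5) and (A.6),
$$\sqrt2\,\mathbb E[B\sigma(A)]=z+\sqrt2\,\mathbb E[B\sigma(X(h))]+O(\theta|z|).$$
Put $\Delta:=\Gamma(h-h^\star)$, so that $\|\Delta\|\le1$ and $E^T\Delta=\Gamma\tau$. We apply Lemma A.1 to
$$\xi:=\Gamma h^\star+Ev=\Gamma h+Ev-\Delta.$$
By (3.2), $\|h\|=1+O(1/\Gamma)$, and hence $\nu=\Gamma+O(1)$. Moreover, $\langle Ev,h\rangle=\langle v,\tau\rangle=O(1/\Gamma)$, so $\Pi Ev=Ev+O(1/\Gamma)$. It follows that
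$$\|\Pi\xi\|^2=\|v\|^2-2\langle v,\Gamma\tau\rangle+\|\Pi\Delta\|^2+O(1/\Gamma).$$
Set $\mu:=e^{-\|\Pi\Delta\|^2/2}$. This number does not depend on $v$, and $|\mu-1|\le\|\Delta\|^2$. Combining (A.1), Lemma A.1 and (3.3), we obtain
$$\sqrt2\,\mathbb E[B\sigma(X(h))]=\frac{\kappa_j}{r^2\Gamma^2}\sum_vp_{j,v}\Big(\mu e^{\langle v,\Gamma\tau\rangle}+O(1/\Gamma)\Big)=\mu\kappa_jQ_j(\Gamma\tau)+O\Big(\frac{\kappa_j}{\Gamma\alpha^2}\Big).$$
By (3.2), this error and the error $O(\varepsilon)$ in (A.4) are both $O(\eta\kappa_j)$. ∎

## Appendix B. Proof of Proposition 5.1

**Step 1 (Reference orbits).** Let $y$ range over a minimal $L^{-10}$-net of $[-1,1]^k$, and let $t_1,\dots,t_L$ range over $L^{-10}\mathbb Z\cap[-1/L,1/L]$. There are $\exp(O(L\ln L))$ choices. For each of them define
$$h_0:=x(y),\qquad A_\ell:=G_\ell h_{\ell-1}+t_\ell D_\ell g_\ell,\qquad h_\ell:=\sqrt{2/N}\,\sigma(A_\ell).$$
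Each $h_\ell$ is determined by the first $\ell$ layers. If $\|h_{\ell-1}\|\ge1/2$, put
$$J_\ell:=\sqrt{2/N}\operatorname{diag}(\mathbb 1_{A_\ell>0})\,G_\ell,$$
and otherwise put $J_\ell:=0$. Write $J_{\ell,i}:=J_\ell\cdots J_{i+1}$, with $J_{i,i}:=I$, and let $N_0:=\lceil N/L^3\rceil$.

**Step 2 (A good event).** We claim that with probability at least $1-e^{-L}$, the following hold for all reference orbits and all admissible indices.

- **(a)** All layers are regular, and the conclusions of Proposition 4.1 hold at $h=h_{\ell-1}$ whenever $\|h_{\ell-1}-h^\star_{\ell-1}\|\le1/\Gamma$.
- **(b)** If $\|h_{\ell-1}\|\ge1/2$, at most $N_0/2$ entries of $A_\ell$ have absolute value at most $L^{-4}$.
- **(c)** $\|J_{\ell,i}u\|\lesssim\|u\|$ for all $N_0$-sparse $u$, and $\|J_{\ell,i}\|\lesssim L^{3/2}$.
- **(d)** For $1\le i<\ell$, every $N_0\times N_0$ submatrix of $\sqrt{2/N}\,G_\ell J_{\ell-1,i}$ has norm at most $1/(2L)$.

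Since $NL^{-16}\ge L^4$, it suffices to bound each failure probability, for one reference orbit and one choice of indices, by $\exp(-cNL^{-16})$. For (a), apply Proposition 4.1 layer by layer. Regularity alone follows by applying it at $h=h^\star_{\ell-1}$.

For the remaining items, condition on the first $\ell-1$ layers and write $h=h_{\ell-1}$. The entries of $A_\ell$ are independent copies of $X(h)+t_\ell DB$. We have $DB\in\{0,\pm|B|\}$, and $|B|$ is independent of $X$. So if $\|h\|\ge1/2$, each entry lies in $[-L^{-4},L^{-4}]$ with probability $O(L^{-4})$. Chernoff's inequality gives (b) with failure probability $e^{-cN_0}$.

For (c), fix $u$ and suppose that $\|h\|\ge1/2$. Then
$$\mathbb E\|J_\ell u\|^2\le2\,\mathbb E\big[X(u)^2\mathbb 1_{X(h)>0}\big]+2\,\mathbb E\big[X(u)^2\mathbb 1_{|X(h)|\le|B|/L}\big]\le(1+C/L)\|u\|^2 .$$
The last step uses symmetry for the first term and a decomposition of $u$ along $h$ and $h^\perp$ for the second. By Bernstein's inequality, $\|J_\ell u\|^2\le(1+C'/L)\|u\|^2$ except with probability $2e^{-cN/L^2}$. Iterating over the layers gives $\|J_{\ell,i}u\|\lesssim\|u\|$ for fixed $u$, except with probability $2Le^{-cN/L^2}$.

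Now take a union bound over $1/2$-nets of the unit spheres of the coordinate subspaces of dimension at most $N_0$. These nets have $\exp(O(N_0\ln L))$ points in total, so the first part of (c) follows. For the second part, split a vector into at most $L^3$ sparse pieces with disjoint supports and use Cauchy–Schwarz.

For (d), note that by (c), any $N_0$ columns of $J_{\ell-1,i}$ form a matrix of norm $O(1)$ and rank at most $N_0$. This matrix is independent of $G_\ell$. Rotation invariance, the Gaussian norm bound with $u=C\sqrt{N_0\ln L}$, and a union bound over the row and column sets show that all the submatrices have norm
$$O\big(\sqrt{N_0\ln L/N}\big)\le\frac1{2L},$$
except with probability $e^{-N_0}$. This proves the claim.

**Step 3 (Approximation of pseudo-orbits).** Work on this event and fix a confined pseudo-orbit. We construct a reference orbit for which $\Delta_\ell:=\hat h_\ell-h_\ell$ satisfies $\|\Delta_\ell\|\le\varepsilon$ throughout. Choose $y$ in the net so that $\xi_0:=\Delta_0$ has norm at most $L^{-10}$.

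Suppose that $t_1,\dots,t_{\ell-1}$ have been chosen and that $\|\Delta_i\|\le\varepsilon$ for $i<\ell$. Confinement gives $\|h_{\ell-1}-h^\star_{\ell-1}\|\le1/\Gamma$. By (a) and $\|\hat z_\ell\|\lesssim1$,
$$\sqrt2\,|\hat z_\ell(\hat h_{\ell-1})|\le\sqrt2/\Gamma+O(\varepsilon)\le1/L.$$
Choose $t_\ell$ within $L^{-10}$ of $\sqrt2\,\hat z_\ell(\hat h_{\ell-1})$. Then
$$\hat h_\ell=\sqrt{2/N}\,\sigma(A_\ell+G_\ell\Delta_{\ell-1})+\xi_\ell,\qquad\|\xi_\ell\|\lesssim L^{-10}.$$
Hence $\Delta_\ell=J_\ell\Delta_{\ell-1}+\psi_\ell+\xi_\ell$. The vector $\psi_\ell$ is supported on the coordinates where $A_\ell$ and $A_\ell+G_\ell\Delta_{\ell-1}$ have different activation states, and it is bounded entrywise by $\sqrt{2/N}\,|G_\ell\Delta_{\ell-1}|$.

On its support, $|A_\ell|\le|G_\ell\Delta_{\ell-1}|$ entrywise. By (b), the support therefore has size at most
$$N_0/2+L^8\|G_\ell\Delta_{\ell-1}\|^2\le N_0/2+9NL^{-4}\le N_0 .$$
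Unrolling the recursion gives
$$\Delta_\ell=\sum_{i=0}^\ell J_{\ell,i}\,\xi_i+\sum_{i=1}^\ell J_{\ell,i}\,\psi_i .\tag{B.1}$$
Insert (B.1) for $\Delta_{\ell-1}$ into the entrywise bound on $\psi_\ell$. Using (c) for the first sum and (d) for the second, we get
$$\|\psi_\ell\|\le CL^{-15/2}+\tfrac12\max_{1\le i<\ell}\|\psi_i\|,$$
where an empty maximum is zero. Inductively, $\|\psi_\ell\|\le2CL^{-15/2}$. Now (B.1) and (c) give $\|\Delta_\ell\|\lesssim L^{-13/2}$, which is at most $\varepsilon$ because $L$ is large. This closes the induction.

**Step 4 (Transfer of the estimates).** By (a), the estimates (4.2)–(4.4) hold for the pair $(h_{\ell-1},\sigma(W^{(\ell-1)}h_{\ell-1}))$. Since $\|W^{(\ell-1)}\|\lesssim1$, this pair is within $O(\varepsilon)$ of $(\hat h_{\ell-1},\hat h_\ell)$.

The function $Q_j$ is $O(\alpha^{-2})$-Lipschitz on the unit ball. Passing from one pair to the other therefore changes $Q_j(\Gamma\tau)$ by $O(\Gamma\varepsilon/\alpha^2)=O(\eta)$. It changes $\Gamma^2\|h-h^\star_{\ell-1}\|^2$ by $O(\Gamma\varepsilon)=O(\eta)$, and every other term by $O(\varepsilon)$. By (3.2), the stated error terms absorb these changes. ∎

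## Appendix C. Proof of Theorem 3.1(2)

Work on the event of Proposition 5.1, and let $\widetilde\Phi$ be close to $\Phi$. Denote its hidden activations at the input $x(y)$ by $\hat h_\ell$, with $\hat h_0=x(y)$. Put $\tau_\ell:=E_\ell^T\hat h_\ell$, and let $z_\ell$ be the last entry of $\tau_\ell$. The vector $w:=(ry,z_1,\dots,z_L)$ records each cell at the time it is written. Define
$$y_i:=r^{-1}\langle\rho_i,w\rangle\quad(i<S),\qquad y_S:=M^{-1}\widetilde\Phi(x(y)).$$
These functions are continuous in $y$, and the first $k$ of them are its coordinates. We show that they form a $\delta$-run.

Fix $y$ and $j_0\le K$ such that $|y_i|\le2$ for all $i<k+j_0$. For $j\le j_0$ put $F_j:=f_j(y_1,\dots,y_{k+j-1})$, so that $|F_j|\le32$. We prove by induction on $\ell=\ell_{j-1}+s\le\ell_{j_0}$, where $1\le s\le T_j$, that
$$\|\hat h_\ell-h_\ell^\star\|\le\frac1{2\Gamma},\qquad|z_\ell-s\kappa_jF_j|\le C_1\eta\,s\kappa_j .\tag{C.1}$$
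The absolute constant $C_1$ is chosen below, and $c_0$ will satisfy $C_1c_0\le1$. The implicit constants in the induction do not depend on $C_1$. At the input layer we have $\|\hat h_0-h_0^\star\|\le r\sqrt k\le\sqrt\eta/\Gamma\le1/(2\Gamma)$.

Assume (C.1) for all layers before $\ell$. Then $\|\hat h_i\|\le2$ for $i<\ell$, so $\hat h_0,\dots,\hat h_\ell$ is a confined pseudo-orbit. Thus (4.2)–(4.4) apply to layers $1,\dots,\ell$. The induction hypothesis also gives
$$|z_i|\lesssim r/\sqrt T\qquad(1\le i<\ell).\tag{C.2}$$

*Distance to the secret trajectory.* Summing (4.2) and using (C.2) and (3.2), we obtain for all $i\le\ell$
$$\Gamma^2\|\hat h_i-h_i^\star\|^2\lesssim\Gamma^2\big(kr^2+Lr^2/T+L\theta^3\big)=\alpha^2S+\eta=2\eta .\tag{C.3}$$
For small $c_0$, this proves the first part of (C.1). It also shows that $\mu=1+O(\eta)$ in (4.4).

*Stored values.* Iterate (4.3). Each entry of $\tau_{\ell-1}$ is the corresponding entry of $w$ times a factor in $[1-CL\theta,1]$, up to an error vector of norm
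$$O\big(L(\theta r+\varepsilon)\big)=O(\eta r).$$
For $i<k+j$, all cells in the support of $\rho_i$ have already been written. The restriction of $w$ to these cells has norm $O(r)$, by (C.2) if $i>k$ and trivially if $i\le k$. Hence $\langle\rho_i,\tau_{\ell-1}\rangle=r(y_i+O(\eta))$. Since $\Gamma r=\alpha$ and $\alpha^2\le\eta$, it follows that
$$\alpha^{-1}\sinh\langle\rho_i,\Gamma\tau_{\ell-1}\rangle=y_i+O(\eta),\qquad\text{and so}\qquad Q_j(\Gamma\tau_{\ell-1})=F_j+O(\eta).$$

*The new cell.* We have $\theta|\chi_\ell z_{\ell-1}|\lesssim\theta T\kappa_j\le\eta\kappa_j$. Thus (4.4) gives
$$|z_\ell-\chi_\ell z_{\ell-1}-\kappa_jF_j|\le C_2\eta\kappa_j$$
with an absolute constant $C_2$. Recall that $\chi_\ell=0$ exactly when $s=1$. Choosing $C_1:=C_2$ proves the second part of (C.1) and completes the induction.

If $j_0<K$, then (C.1) and the definition of $\kappa_{j_0}$ give
$$y_{k+j_0}=\frac{\kappa_{j_0}}{r^2}\sum_{s=1}^{T_{j_0}}s\,z_{\ell_{j_0-1}+s}=F_{j_0}+O(\eta).$$
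If $j_0=K$, regularity and closeness show that $N^{-1/2}(\widetilde W^{(L)})^T$ is within $2\varepsilon$ of the last column of $E_L$. Since $\|\hat h_L\|\le2$ and $\varepsilon\lesssim\eta\kappa_K$,
$$y_S=\frac{z_L+O(\varepsilon)}{T_K\kappa_K}=F_K+O(\eta).$$
In both cases the error is at most $\delta$ once $c_0$ is small enough. ∎
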